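# Stability of higher order extended Kalman filters in information and covariance form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Kalman filter can propagate a covariance matrix or its inverse, with identical results. From order three on, this choice matters. The higher order filter of Breiten, Ramme and Schröder truncates Mortensen's value function and is an information form. Truncating the Legendre transform instead gives a covariance form. For uniformly analytic systems with small disturbance energy and a bounded, exponentially stable linearized filter, we show that the covariance form converges to the Mortensen observer geometrically in the order and uniformly in time. The information form needs more. At an equilibrium with linear output and a nonzero stabilizing limit gain, each order $k\ge3$ tolerates small output noise for all analytic nonlinearities if and only if the linearization has no stable uncontrollable mode. In a planar example, one arbitrarily small disturbance makes all orders $k\geq3$ of the information form break down.

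**Keywords:** Mortensen observer, extended Kalman filter, Legendre transform, controllability, finite time breakdown

## 1. Introduction

We consider the disturbed system
$$
\dot x=f(x)+Gv,\qquad x(0)=x_0+\eta,\qquad y=h(x)+\mu \tag{1.1}
$$
on $[0,T)$, $T\le\infty$, with state in $\mathbb R^n$ and unknown disturbances $\eta\in\mathbb R^n$ and $v,\mu\in L^2(0,T)$. For a positive definite matrix $\Gamma$, the value function $\mathcal V(t,\xi)$ is the infimum of
$$
\tfrac12|z(0)-x_0|_\Gamma^2+\tfrac12\int_0^t|\omega|^2+|y-h(z)|^2\,ds \tag{1.2}
$$
subject to $\dot z=f(z)+G\omega$ and $z(t)=\xi$. Other weights can be absorbed into $G$, $h$ and $y$. The associated Hamilton-Jacobi-Bellman (HJB) equation is $\partial_t\mathcal V+H(t,\xi,\nabla\mathcal V)=0$, where
$$
H(t,\xi,p)=p\cdot f(\xi)+\tfrac12|G^\top p|^2-\tfrac12|y(t)-h(\xi)|^2 .
$$
The Mortensen observer $\widehat x_{\rm M}(t)$ is the minimizer of $\mathcal V(t,\cdot)$, see [6, 13].

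The derivatives of $\mathcal V$ along $\widehat x_{\rm M}$ satisfy an infinite hierarchy of differential equations. Breiten, Ramme and Schröder [3] close it by setting the derivative of order $k+1$ to zero. They call the result the higher order extended Kalman filter, HOEKF-$k$. For $k=2$ and linear $h$ it is the extended Kalman filter (EKF). Their experiments indicate convergence as $k$ grows, while existence of solutions and error bounds are left open.

In [3] the EKF is written in terms of a covariance, whereas the HOEKF propagates its inverse, the information matrix. This raises the question studied here: *is there a covariance form at higher order, and does the choice of form affect stability?* The covariance is the Hessian of the Legendre transform of $\mathcal V$, so the natural candidate truncates that transform. The difference should be most visible when the covariance degenerates, as it does in stable directions that receive no process noise, cf. [2].

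Local convergence of the EKF is classical [1, 7]. Local well-posedness of the Mortensen observer for quadratic systems is proved in [4], and Taylor approximations of $\mathcal V$ in discrete time appear in [8]. Viewing the state as a function of the costate goes back to invariant imbedding [5], where a first order expansion is used. The closest relatives of our covariance form are the cumulant towers of Kurisaki [9]. They expand the stochastic filter about a deterministic trajectory, with remainder bounds for fixed order and finite horizon. A recentered version is studied numerically in [10]. We are not aware of an earlier comparison of the two forms.

Our main results are the following.

- Under uniform analyticity and exponential stability of a bounded linearized filter, the covariance form of order $k$ has error at most $(c\varepsilon)^k$ for small disturbance energy $\varepsilon^2$ (Theorem 3.2). The constant and the smallness threshold do not depend on the order, the horizon or the dimension.
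- At an equilibrium with linear output and a nonzero stabilizing limit gain, the HOEKF-$k$, $k\ge3$, tolerates small noise for all analytic nonlinearities exactly when there is no stable uncontrollable mode (Theorem 4.2). For stabilizable systems, this means controllability.
- If such a mode exists and $G\neq0$, then for generic nonlinearities the HOEKF-3 and HOEKF-4 break down under arbitrarily small noise. If, moreover, the fastest such modes are real, every HOEKF-$k$, $k\ge 3$, has errors of size $\varepsilon$ where the EKF has errors $O(\varepsilon^2)$ (Theorem 4.3).

## 2. Some results on truncated power series

We write $T^k_a$ for the Taylor polynomial of degree $k$ at $a$, and $Z_j$ for the homogeneous part of degree $j$ of a power series $Z$. Additive functions of time are ignored in all HJB equations.

### 2.1. The two forms

The *information form* of order $k\ge2$ evolves a polynomial $W(t,\cdot)$ of degree at most $k$ and an estimate $\widehat x=\widehat x^{\,\rm I}_k$ by
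$$
\partial_tW=-T^k_{\widehat x}\big[H(t,\cdot,\nabla W)\big],\qquad \nabla W(t,\widehat x(t))=0,\qquad W(0,\xi)=\tfrac12|\xi-x_0|_\Gamma^2. \tag{2.1}
$$
With $P_j=D^jW(t,\widehat x)$, $P_{k+1}=0$ and $\nu=Dh(\widehat x)^\top(y-h(\widehat x))$, this reads
$$
\dot{\widehat x}=f(\widehat x)+P_2^{-1}\nu,\qquad \dot P_j=P_{j+1}[\dot{\widehat x}]-D^j\big[H(t,\cdot,\nabla W)\big](\widehat x).
$$
This is the HOEKF-$k$, with the signs derived in the proof of [3, Theorem 3.3]. Along a solution $P_2$ is invertible, hence positive definite by continuity. We say that the filter *breaks down* if its maximal solution ends before $T$.

Equation (2.1) is compatible with coordinate changes $\xi=D(t)\zeta$, since the additional transport term does not raise the degree.

The *covariance form* of order $k$ evolves a polynomial $\Lambda(t,\cdot)$ of degree at most $k$ by
$$
\partial_t\Lambda=T^k_0\big[H(t,\nabla\Lambda,p)\big],\qquad \Lambda(0,p)=p\cdot x_0+\tfrac12p\cdot\Gamma^{-1}p. \tag{2.2}
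$$
Its estimate is $\widehat x^{\,\rm C}_k=\nabla\Lambda(t,0)$, and we put $\Sigma_j=D^j\Lambda(t,0)$. It has as many states as (2.1) and requires no inversion along the trajectory.

**Lemma 2.1.** *Let $W$ solve (2.1), and let $W^*$ be its local Legendre transform at $\widehat x$. Then $\Lambda=T_0^kW^*$ solves (2.2) with the additional term $\nu\cdot\nabla W^*_{k+1}$ on the right. The coefficients of $W^*_{k+1}$ and the tensors $P_j$ are polynomials in $\Sigma_2^{-1},\Sigma_2,\dots,\Sigma_k$.*

*Proof.* We have
$$
\partial_tW^*(p)=-\partial_tW(\nabla W^*(p))=H(t,\nabla W^*,p)+O(|p|^{k+1}).
$$
The first claim follows from $\nabla W^*=\nabla\Lambda+\nabla W^*_{k+1}+O(|p|^{k+1})$ and $\nabla_\xi H(t,\widehat x,0)=\nu$. The second follows by inversion of power series. ∎

For $k=2$ we have $W_3^*=0$, so the two forms coincide.

### 2.2. Majorants

Let $|\cdot|_*$ be a norm with $|p|\le|p|_*\le K|p|$. For a scalar or vector valued series $Z(p)$, let $\|Z_j\|$ be the operator norm of the symmetric $j$-linear map defining $Z_j$, with arguments measured in $|\cdot|_*$. Put $[Z](\rho)=\sum_j\|Z_j\|\rho^j$, and write $\ll$ for coefficientwise inequality. Symmetrization does not increase operator norms. Hence
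$$
[p]\ll\rho,\qquad[\nabla Z]\ll K[Z]',\qquad[L(Z^1,\dots,Z^j)]\ll\|L\|\,[Z^1]\cdots[Z^j] \tag{2.3}
$$
for every multilinear map $L$ between Euclidean spaces.

## 3. Convergence of the covariance form

Let us first display the case $k=3$, $h(\xi)=C\xi$. With $J=Df(\widehat x)$, equation (2.2) becomes
$$
\begin{aligned}
\dot{\widehat x}&=f(\widehat x)+\Sigma_2\nu,\\
\dot\Sigma_2&=J\Sigma_2+\Sigma_2J^\top+GG^\top-\Sigma_2C^\top C\Sigma_2+\Sigma_3[\nu],\\
\dot\Sigma_3[p,p,p]&=3\Sigma_3[(J-\Sigma_2C^\top C)^\top p,p,p]+3p\cdot D^2f(\widehat x)[\Sigma_2p,\Sigma_2p].
\end{aligned}
$$
The third tensor is damped by the closed loop matrix of the Kalman filter, whether or not $\Sigma_2$ is well conditioned.

For the general case, set $A(t)=Df(x(t))$ and $C(t)=Dh(x(t))$ along the true trajectory, and let
$$
\dot S=AS+SA^\top+GG^\top-SC^\top CS,\qquad S(0)=\Gamma^{-1}. \tag{3.1}
$$
Denote by $\Phi$ the transition matrix of $F=A-SC^\top C$.

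**Assumption 3.1.** The functions $f,h$ are real analytic. There are $K\ge1$ and $\alpha>0$ such that, for $0\le s\le t<T$,

1. $\|D^jf(x(t))\|+\|D^jh(x(t))\|\le j!K^j$ for all $j\ge2$;
2. $\|G\|,\|C(t)\|,\|S(t)\|\le K$ and $\|\Phi(t,s)\|\le Ke^{-\alpha(t-s)}$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $|\eta|_\Gamma^2+\|v\|_{L^2}^2+\|\mu\|_{L^2}^2\le\varepsilon^2$ with $\varepsilon>0$.*

*(i) There are $\varepsilon_0,c_*>0$, depending only on $K,\alpha$ and satisfying $c_*\varepsilon_0\le\frac12$, such that the following holds for $\varepsilon\le\varepsilon_0$. Each $\mathcal V(t,\cdot)$ has a unique minimizer, the covariance form exists on $[0,T)$ for every $k\ge2$, and*
$$
\sup_{t<T}|\widehat x^{\,\rm C}_k(t)-\widehat x_{\rm M}(t)|\le(c_*\varepsilon)^k .
$$

*(ii) Assume in addition that $\|S(t)^{-1}\|\le K$. For each $k\ge3$ there are $\varepsilon_k,C_k>0$, depending only on $k,n,K,\alpha$, such that for $\varepsilon\le\varepsilon_k$ the HOEKF-$k$ exists on $[0,T)$ and $\sup_{t<T}|\widehat x^{\,\rm I}_k-\widehat x_{\rm M}|\le C_k\varepsilon^k$.*

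**Remark 3.3.** Part (i) uses no bound on $A$, $S^{-1}$ or $n$. It therefore holds uniformly for any family of spatial discretizations satisfying Assumption 3.1 with common constants.

We prepare the proof with two lemmas. They use a time dependent radius of analyticity, as in abstract Cauchy-Kovalevskaya theory [14]. Constants $c,c_0,c_1,c_2$ depend only on $K$ and $\alpha$.

Write $\Lambda=p\cdot x(t)+\frac12p\cdot Sp+Z$. Let $\tilde f,\tilde h$ collect the terms of degree at least two in the expansions of $f,h$ at $x(t)$. By (3.1), equation (2.2) is equivalent to
$$
\partial_tZ=p\cdot F\nabla Z+T_0^k\big[\mathcal N(t,p,\nabla Z)\big],\qquad Z(0,p)=-\eta\cdot p, \tag{3.2}
$$
where, with $w=Sp+z$,
$$
\mathcal N(t,p,z)=-\tfrac12|Cz|^2+p\cdot\tilde f(w)-Cw\cdot\tilde h(w)-\tfrac12|\tilde h(w)|^2+\mu\cdot(Cw+\tilde h(w))-p\cdot Gv .
$$

Majorants at time $t$ are taken with respect to
$$
|p|_t=\max_{0\le s\le t}e^{\alpha(t-s)}|\Phi(t,s)^\top p| .
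$$
This norm is locally Lipschitz in $t$ and satisfies $|\Phi(t,s)^\top p|_s\le e^{-\alpha(t-s)}|p|_t$. The linear part of (3.2) maps $Z(s,\cdot)$ to $Z(s,\Phi(t,s)^\top\cdot)$, so it damps degree $j$ at rate $j\alpha$. Thus, if a polynomial $Y$ solves $\partial_tY=p\cdot F\nabla Y+R$, then $b=[Y]'$ satisfies
$$
\partial_tb\le-\alpha b-\alpha\rho\,\partial_\rho b+[R]'\qquad\text{for }\rho\ge0\text{ and almost all }t. \tag{3.3}
$$

Put $\beta=|v|+|\mu|$. For a suitable $c_0$, define
$$
\mathcal M(\rho,a)=c_0a^2+\sum_{j\ge3}c_0^j(\rho+a)^j+\beta\sum_{j\ge1}c_0^j(\rho+a)^j .
$$
With $a=[Z]'$ and $\tilde a=[\tilde Z]'$, the rules (2.3) give
$$
[\mathcal N(\nabla Z)]\ll\mathcal M(\rho,a),\qquad
[\mathcal N(\nabla Z)-\mathcal N(\nabla\tilde Z)]\ll\mathcal M_a(\rho,a+\tilde a)\,[Z-\tilde Z]'. \tag{3.4}
$$
For $0\le a\le\rho\le1/(4c_0)$, the partial derivatives obey
$$
\mathcal M_\rho\le c_1(\rho^2+\beta),\quad \mathcal M_a\le c_1(a+\rho^2+\beta),\quad \mathcal M_{a\rho}\le c_1(\rho+\beta),\quad\mathcal M_{aa}\le c_1(1+\beta).
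$$
Fix $\kappa=\min\{1,1/(4c_0),\alpha/(4c_1)\}$ and set
$$
\rho_r(t)=r+c_1\int_t^Te^{-\alpha(s-t)/2}\beta(s)\,ds .
$$
Then $r\le\rho_r\le r+c\varepsilon$ and $\dot\rho_r\le\frac\alpha2\rho_r-c_1\beta$. In particular,
$$
\dot\rho_r-\alpha\rho_r+\mathcal M_a(\rho_r,a)\le0\qquad\text{if }\rho_r\le\kappa\text{ and }a\le\kappa\rho_r. \tag{3.5}
$$

**Lemma 3.4.** *There are $L,r_0,c_2>0$, depending only on $K,\alpha$, such that for $L\varepsilon\le r\le3r_0$ and every $k\geq2$, the solution of (3.2) exists on $[0,T)$ and*
$$
\rho_r\le2r\le\kappa,\qquad a(t,\rho_r(t))\le c_2(\varepsilon+r^2)\le\kappa r/12 .
$$
*If also $r\le r_0$, then $\partial_\rho a(t,\rho_r(t))\le\kappa/4$.*

*Proof.* The bounds on $\rho_r$ hold for large $L$ and small $r_0$. As long as $a(t,\rho_r)\le\kappa r$, inequalities (3.3)–(3.5) yield
$$
\tfrac{d}{dt}a(t,\rho_r)\le-\alpha a(t,\rho_r)+c_1(4r^2+\beta).
$$
Since $a(0,\cdot)=|\eta|\le K^{1/2}\varepsilon$, we get $a(t,\rho_r)\le c_2(\varepsilon+r^2)$, with $c_2$ independent of $L$ and $r_0$. Choose $L\ge24c_2/\kappa$ and $r_0\le\kappa/(72c_2)$. The bound is then at most $\kappa r/12$, so it persists by continuity and excludes blow-up. Finally, convexity in $\rho$ gives $\partial_\rho a(t,\rho_r)\le a(t,3r)/r\le\kappa/4$. ∎

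**Lemma 3.5.** *Let $\varepsilon$ be small, depending on $K,\alpha$, and let $L\varepsilon\le r\le r_0$. Let a polynomial $\tilde Z$ solve (3.2) with an additional polynomial term $R$. Suppose that $\tilde a\le\kappa\rho/2$ and $\partial_\rho\tilde a\le\kappa/2$ along $\rho=\rho_r$ on $[0,t]$. Then*
$$
[Z-\tilde Z]'(t,\rho_r(t))\le2\int_0^te^{-\alpha(t-s)/4}[R]'(s,\rho_r(s))\,ds .
$$

*Proof.* Along $\rho_r$ we have $a+\tilde a\le\kappa\rho_r$ and
$$
\mathcal M_{a\rho}+\mathcal M_{aa}\,\partial_\rho(a+\tilde a)\le\tfrac\alpha2+2c_1\beta\le\tfrac{3\alpha}4+c\beta^2 .
$$
By (3.3)–(3.5), the function $b=[Z-\tilde Z]'(t,\rho_r(t))$ satisfies $\dot b\le(-\alpha/4+c\beta^2)b+[R]'$. Apply Gronwall's inequality, using $b(0)=0$ and $\|\beta\|_{L^2}^2\le2\varepsilon^2$. ∎

**Proof of Theorem 3.2.** *Step 1: convergence in the order.* Denote the solution of (3.2) by $Z^{(k)}$. For $l>k$, the polynomial $\tilde Z=T_0^kZ^{(l)}$ solves (3.2) with the additional term $R=\nu\cdot\nabla Z^{(l)}_{k+1}$, as in Lemma 2.1. Here $\nu$ is evaluated at $\widehat x_l^{\,\rm C}$.

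Lemma 3.4, applied with the radii $L\varepsilon$ and $3r_0$, gives
$$
|\nu|\le c(\varepsilon+\beta),\qquad (k+1)\|Z^{(l)}_{k+1}\|\le(3r_0)^{-k}.
$$
It also verifies the hypotheses of Lemma 3.5. Hence
$$
[Z^{(k)}-T^k_0Z^{(l)}]'(t,r)\le c\,\varepsilon k\,(2r)^{k-1}(3r_0)^{-k},\qquad L\varepsilon\le r\le r_0. \tag{3.6}
$$
Moreover, $[Z^{(l)}-T_0^kZ^{(l)}]'(t,r_0)\le3^{-k}$.

Taking $r=r_0$ shows that the $Z^{(k)}$ converge with all $p$-derivatives, locally uniformly on $|p|<r_0/K$ and uniformly in $t$. The corresponding limit $\Lambda^\infty$ solves (2.2) without truncation. Taking $r=L\varepsilon$ and letting $l\to\infty$ gives
$$
|\widehat x_k^{\,\rm C}(t)-\nabla\Lambda^\infty(t,0)|\le(c_*\varepsilon)^k.
$$

*Step 2: identification of the limit.* Fix $t$ and minimize (1.2) with free endpoint. The true trajectory has cost at most $\varepsilon^2/2$. Let $(z,\omega)$ have cost at most $\varepsilon^2$, and put $e=z-x$ and $\iota=y-h(z)$. Then
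$$
\dot e=Fe+SC^\top(\mu-\iota-\tilde h(e))+\tilde f(e)+G(\omega-v).
$$
Thus $\sup|e|\le c\varepsilon+c\sup|e|^2$ as long as $|e|\le1/(2K)$, and continuity gives $\|e\|_\infty\le c\varepsilon$. By the direct method, a minimizing trajectory exists, and every minimizer of $\mathcal V(t,\cdot)$ is the endpoint of one.

A minimizing trajectory has a costate $\lambda$ with
$$
\dot z=\nabla_pH(s,z,\lambda),\quad\dot\lambda=-\nabla_\xi H(s,z,\lambda),\quad\lambda(0)=\Gamma(z(0)-x_0),\quad\lambda(t)=0 .
$$
Put $\bar e=e-S\lambda$ and $\varrho=D\tilde f(e)^\top\lambda+Dh(z)^\top\iota$. Then $\bar e(0)=-\eta$ and
$$
\dot{\bar e}=F\bar e+SC^\top Ce+\tilde f(e)-Gv+S\varrho,\qquad
\dot\lambda=-F^\top\lambda-C^\top C(e-\bar e)-\varrho .
$$
Integrating the first equation forward and the second backward gives $\|\lambda\|_\infty\le c\varepsilon(1+\|\lambda\|_\infty)$. For small $\varepsilon$, the costate therefore stays in the domain of $\Lambda^\infty$.

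The difference $\Delta=z-\nabla\Lambda^\infty(s,\lambda)$ vanishes at $s=0$. Differentiating the equation for $\Lambda^\infty$ in $p$ shows that $|\dot\Delta|$ is bounded by an integrable multiple of $|\Delta|$. Hence $\Delta=0$ and $z(t)=\nabla\Lambda^\infty(t,0)$. This proves (i).

*Step 3: the information form.* Let $\tilde Z$ correspond to $T_0^kW^*$, and take $r=L\varepsilon$. Suppose that $[Z-\tilde Z]'(t,\rho_r)\le r^{k-1}$ up to some time. For $k\ge3$ and small $\varepsilon$, the hypotheses of Lemma 3.5 then hold, and $\|Z_j-\tilde Z_j\|\le r^{k-j}$.

Lemma 3.4, applied with the radii $r_0$ and $\sqrt\varepsilon$, shows that the tensors $\Sigma_j$ of $T_0^kW^*$ are bounded and that $\|\Sigma_2-S\|\le c\sqrt\varepsilon$. Thus $\|\Sigma_2^{-1}\|\le2K$. By Lemma 2.1, the $P_j$ and $P_2^{-1}$ are bounded, and $[R]'\le C_k(\varepsilon+\beta)r^{k-1}$.

After enlarging $C_k$, Lemma 3.5 improves the assumed bound to $C_k\varepsilon^k<r^{k-1}$. Continuation and part (i) give (ii). ∎

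## 4. Breakdown of the information form

We now show that the bound on $S^{-1}$ in Theorem 3.2(ii) cannot be dropped. The true state rests at an equilibrium, so that $y=\mu$ is pure noise.

**Assumption 4.1.** We have $T=\infty$, $x_0=\eta=0$, $v=0$ and $h(\xi)=C\xi$. The function $f$ is real analytic with $f(0)=0$ and $Df(0)=A$. Moreover,

1. the solution of (3.1) converges to a matrix $S_\infty$ for which $A-S_\infty C^\top C$ is Hurwitz;
2. the limit gain $S_\infty C^\top$ is nonzero.

Condition 1 holds if $(A,G)$ is stabilizable and $(C,A)$ is detectable [11, Chapter 4]. Assumption 4.1 implies Assumption 3.1.

A *stable uncontrollable mode* is a number $\lambda$ with $\operatorname{Re}\lambda<0$ such that $A^\top q=\lambda q$ and $G^\top q=0$ for some $q\ne0$. By *vanishing pulses* we mean outputs
$$
y_i=\delta_i\tau^{-1}w\,\mathbf 1_{[T_i,\,T_i+\tau\Theta]},\qquad\delta_i\to0, \tag{4.1}
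$$
with fixed $w$, $\tau$ and $\Theta$. They tend to zero in both $L^2$ and $L^\infty$.

**Theorem 4.2.** *Fix $A,G,C,\Gamma$ as in Assumption 4.1, and let $k\ge3$. The following are equivalent.*

*(a) There is no stable uncontrollable mode.*

*(b) For every analytic $f$ with $f(0)=0$ and $Df(0)=A$, there is $\varepsilon>0$ such that the HOEKF-$k$ exists on $[0,\infty)$ whenever $\|y\|_{L^2}\le\varepsilon$.*

**Theorem 4.3.** *Fix $A,G,C,\Gamma$ as in Assumption 4.1, with a stable uncontrollable mode, and let $d\ge2$. For almost every homogeneous polynomial map $f_d$ of degree $d$, the following holds for all analytic $f(\xi)=A\xi+f_d(\xi)+O(|\xi|^{d+1})$.*

*(i) If $d+1\le k\le2d-1$, or if $G\ne0$ and $2d\le k\le3d-2$, there are vanishing pulses during each of which the HOEKF-$k$ breaks down.*

*(ii) Let $d=2$ and $G\ne0$, and let the stable uncontrollable modes of smallest real part be real. For every $k\ge3$ there are vanishing pulses and $c>0$ such that, at the end of each pulse,*
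$$
|\widehat x^{\,\rm I}_k-\widehat x_{\rm M}|\ge c\,\|y_i\|_{L^2}.
$$

**Remark 4.4.** On the same outputs, Theorem 3.2 gives errors $O(\|y_i\|_{L^2}^2)$ for the EKF and $O(\|y_i\|_{L^2}^k)$ for the covariance form. Before the pulse, the HOEKF carries the exact Taylor polynomial of $\mathcal V$. The failure arises because the region in which this polynomial is useful shrinks exponentially in time.

The proofs rest on a description of the collapsing covariance and on a scaling limit.

**Lemma 4.5.** *The matrix $S_\infty$ is singular if and only if there is a stable uncontrollable mode. In that case there are coordinates in which*
$$
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad G=\begin{bmatrix}G_1\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix},\qquad C_1\ne0,
$$
*and the eigenvalues of $A_2$ are these modes. With $D(t)=\operatorname{diag}(I,e^{A_2t})$ and $\hat A=A_1+G_1G_1^\top$, the coordinates can be chosen so that $\tilde S=D^{-1}SD^{-\top}\to I$ and $-\hat A$ is Hurwitz.*

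*Proof.* Testing the algebraic Riccati equation with $q\in\ker S_\infty$ gives $G^\top q=0$, and then $S_\infty A^\top q=0$. On this invariant subspace, $A^\top$ agrees with the Hurwitz matrix $(A-S_\infty C^\top C)^\top$. Conversely, the eigenvector of a stable uncontrollable mode satisfies $2\operatorname{Re}\lambda\;q^*S_\infty q=|CS_\infty q|^2$, so $S_\infty q=0$. Splitting into range and kernel gives the block form, with $S_\infty=\operatorname{diag}(S_1,0)$ and $F_1=A_1-S_1C_1^\top C_1$ Hurwitz.

The matrix $\tilde S$ solves (3.1) with
$$
\tilde A=\begin{bmatrix}A_1&A_{12}e^{A_2t}\\0&0\end{bmatrix},\qquad\tilde C=\begin{bmatrix}C_1&C_2e^{A_2t}\end{bmatrix}.
$$
We have $\tilde S_{11}\to S_1$, and $\tilde S_{22}$ decreases to some $S_2$. Hence $\tilde S$ is bounded. Its off-diagonal block satisfies $\frac{d}{dt}\tilde S_{12}=F_1\tilde S_{12}+o(1)$ and tends to zero.

Next, $\frac12\sigma\cdot\tilde S_{22}(t)^{-1}\sigma$ is the least cost (1.2), for $y=0$, among linearized trajectories whose second block starts at $\sigma$. The stable subspace of $A$ projects onto the second block, so this cost is bounded in $t$. Thus $S_2$ is positive definite.

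A block diagonal change of coordinates makes $S_1=I$ and $S_2=I$. The algebraic Riccati equation then says $\hat A=-F_1^\top$. ∎

From now on we use the coordinates $\xi=D(t)\zeta$, $\zeta=(u,\sigma)$. Fix $w$ with $b=C_1^\top w\ne0$, and let $g(u)$ be the second block of $f_d(u,0)$. Choose $T_i\to\infty$ such that
$$
e^{-A_2T_i}/\|e^{-A_2T_i}\|\to E .
$$
The matrix $E$ is nonzero, commutes with $A_2$ and does not depend on $f_d$. Put $\delta(t)=\|e^{-A_2t}\|^{-1/(d-1)}$ and $\delta_i=\delta(T_i)$. For the pulse (4.1), define
$$
\mathcal W(\theta,\zeta)=\delta_i^{-2}W\big(T_i+\tau\theta,\ \delta_iD(T_i+\tau\theta)\zeta\big),
$$
and let $\widehat\zeta(\theta)$ be the correspondingly scaled estimate.

**Lemma 4.6.** *The equation*
$$
\partial_tU+\nabla_uU\cdot A_1u+\nabla_\sigma U\cdot e^{-A_2t}Eg(u)+\tfrac12|G_1^\top\nabla_uU|^2=\tfrac12|C_1u|^2,\qquad t\le0, \tag{4.2}
$$
*has a unique formal solution $U=\frac12|\zeta|^2+\sum_{j\ge3}U_j$ with $U_j\to0$ as $t\to-\infty$. Put $U^{(k)}=T_0^kU(0,\cdot)$. Given $\Theta,R,\kappa>0$, for all sufficiently small $\tau$ and large $i$ we have $\widehat\zeta(0)=0$ and*
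$$
\mathcal W=U^{(k)}-\theta\,b\cdot u+\mathcal E. \tag{4.3}
$$
*The coefficients of $\mathcal E$ and $\partial_\theta\mathcal E$ have modulus at most $\kappa$ as long as $\theta\le\Theta$, the filter exists and $|\widehat\zeta|\le R$.*

*Proof.* For $y=0$ the estimate remains at zero. In the coordinates $\zeta$ we have $W_2=\frac12\zeta\cdot\tilde S^{-1}\zeta$ and, for $j\ge3$,
$$
\partial_tW_j+\nabla W_j\cdot J\zeta=-\sum_{l=d}^{j-1}\nabla W_{j+1-l}\cdot\tilde g_l-\frac12\sum_{l=3}^{j-1}G^\top\nabla W_l\cdot G^\top\nabla W_{j+2-l}, \tag{4.4}
$$
with $W_j(0)=0$. Here $\tilde g=D^{-1}(f-A)(D\zeta)$ and $J=\tilde A+GG^\top\tilde S^{-1}\to\operatorname{diag}(\hat A,0)$. Along $\dot\zeta=J\zeta$,
$$
\tfrac{d}{dt}W_2=\tfrac12|G^\top\tilde S^{-1}\zeta|^2+\tfrac12|\tilde C\zeta|^2\ge0 ,
$$
so the backward flow is uniformly bounded.

Since $A_2$ is Hurwitz, there is $\gamma>0$ with $\delta(s)^{-1}\le ce^{-\gamma(t-s)}\delta(t)^{-1}$ for $s\le t$. Also $\tilde g_l=O(\delta^{1-d})=O(\delta^{1-l})$ for $l\ge d$. By induction and variation of constants, $W_j$ and the right side of (4.4) are $O(\delta^{2-j})$.

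Consequently, $\delta_i^{j-2}W_j(T_i+t)$ and its source term are $O(e^{\gamma t})$ on $[-T_i,0]$, uniformly in $i$. Moreover,
$$
\delta_i^{-1}\tilde g(T_i+t,\delta_i\zeta)\to\big(0,\ e^{-A_2t}Eg(u)\big) \tag{4.5}
$$
locally uniformly with all $\zeta$-derivatives. Induction and dominated convergence give $\delta_i^{j-2}W_j(T_i+t)\to U_j(t)$, where $U$ solves (4.2). Uniqueness follows degree by degree from the bounded backward flow.

During the pulse,
$$
\partial_\theta\mathcal W=-w\cdot\tilde C\zeta-\tau\,T^k_{\widehat\zeta}\Big[\nabla\mathcal W\cdot\big(\tilde A\zeta+\delta_i^{-1}\tilde g(\delta_i\zeta)\big)+\tfrac12|G^\top\nabla\mathcal W|^2-\tfrac12|\tilde C\zeta|^2\Big].
$$
By (4.5), the last term is $O(\tau)$ uniformly in $i$ while $\widehat\zeta$ and the coefficients of $\mathcal W$ are bounded. Since $w\cdot\tilde C\zeta\to b\cdot u$, a continuity argument gives (4.3). ∎

**Proof of Theorem 4.3(i).** *Step 1: the limit polynomial.* By (4.2), $U_j=0$ unless $d-1$ divides $j-2$. Define
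$$
\varphi(u)=E\int_0^\infty e^{A_2s}g(e^{-\hat As}u)\,ds,\qquad
\Pi(u,\sigma)=\frac12\int_0^\infty\big|G_1^\top D\varphi(e^{-\hat As}u)^\top e^{A_2^\top s}\sigma\big|^2ds .
$$
Then $D\varphi(u)\hat Au-A_2\varphi=Eg$. With $\mathcal D=\partial_t+\hat Au\cdot\nabla_u$ and $\varphi_t=e^{-A_2t}\varphi$, the first two nontrivial equations in (4.2) are
$$
\mathcal DU_{d+1}=-\sigma\cdot\mathcal D\varphi_t,\qquad\mathcal DU_{2d}=\varphi_t\cdot\mathcal D\varphi_t-\tfrac12|G_1^\top D\varphi_t^\top\sigma|^2 .
$$
At $t=0$ we obtain $U_{d+1}=-\sigma\cdot\varphi$ and $U_{2d}=\frac12|\varphi|^2-\Pi$. The next term has degree $3d-1$.

Hence $U^{(k)}=\frac12|u|^2+X-Y$, where $X\geq0$ and $Y$ are homogeneous of degrees $m_1<m_2$ under a dilation:

| range of $k$ | $X$ | $Y$ | dilation | $m_1$ | $m_2$ |
|---|---|---|---|---|---|
| $d+1,\dots,2d-1$ | $\frac12\lvert\sigma\rvert^2$ | $\sigma\cdot\varphi$ | $(ru,r\sigma)$ | $2$ | $d+1$ |
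| $2d,\dots,3d-2$ | $\frac12\lvert\sigma-\varphi\rvert^2$ | $\Pi$ | $(ru,r^d\sigma)$ | $2d$ | $4d-2$ |

We require $\varphi(b)\ne0$ in the first case and $\Pi(b,\varphi(b))\ne0$ in the second. In both cases this gives
$$
(Y-X)(\theta b,\theta^d\varphi(b))>0\qquad\text{for }\theta>0. \tag{4.6}
$$

The map $f_d\mapsto\varphi$ is linear and onto the homogeneous maps of degree $d$ with values in $\operatorname{ran}E$. The requirements hold for $\varphi=(\ell\cdot u)^de$, where $0\ne e\in\operatorname{ran}E$, $\ell\cdot b\ne0$ and, in the second case, $G_1^\top\ell\ne0$. They therefore fail only on the zero set of a nonzero polynomial in $f_d$.

*Step 2: an upper bound.* Suppose that the filter survives the pulse. Then $\widehat\zeta=(u,\sigma)$ is a local minimizer of $\mathcal W$ for all $\theta\le\Theta$. We write $o(1)$ for terms that vanish uniformly as $\kappa\to0$, with $\Theta$ and $R$ fixed. While $|\widehat\zeta|\le R$, the first and second derivatives along the dilation give
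$$
\begin{aligned}
|u|^2-\theta b\cdot u+m_1X-m_2Y&=o(1),\\
|u|^2+m_1(m_1-1)X-m_2(m_2-1)Y&\ge o(1).
\end{aligned} \tag{4.7}
$$
Eliminating $Y$ yields
$$
(m_2-2)|u|^2+m_1(m_2-m_1)X\le(m_2-1)\theta b\cdot u+o(1).
$$
Together with (4.7), this implies
$$
|u|^2+X+|Y|\le c\theta^2+o(1), \tag{4.8}
$$
with $c$ independent of $\Theta$ and $R$. The function $|u|^2+X$ has bounded sublevel sets and vanishes only at zero. Given $\Theta$, we can thus choose $R$ so that $|\widehat\zeta|$ never reaches $R$ when $\kappa$ is small.

*Step 3: a contradictory lower bound.* Set
$$
\Delta(\theta)=-\mathcal W(\theta,\widehat\zeta)-\tfrac12\theta^2|b|^2=Y-X-\tfrac12|u-\theta b|^2+o(1).
$$
Since $\widehat\zeta$ is critical, $\Delta'=b\cdot u-\theta|b|^2+o(1)$. Using (4.7), we find
$$
\theta\Delta'-2\Delta=(m_2-2)Y-(m_1-2)X+o(1)\ge(m_2-2)\Delta+o(1). \tag{4.9}
$$

Fix a small $\theta_0>0$. By (4.8), both $\widehat\zeta(\theta_0)$ and the point in (4.6) with $\theta=\theta_0$ lie in a fixed ball on which $\mathcal W$ is convex. Comparing values gives $\Delta(\theta_0)\ge\Delta_0+o(1)$, where $\Delta_0>0$ does not depend on $\Theta$. Now (4.8) and (4.9) imply
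$$
\Delta_0(\Theta/\theta_0)^{m_2}+o(1)\le\Delta(\Theta)\le c\Theta^2+o(1).
$$
Since $m_2>2$, this is false if we choose first $\Theta$ large and then $\kappa$ small. ∎

**Proof of Theorem 4.3(ii).** *Step 1: reduction to one nonlinearity.* For small $\theta$, let $-\Omega(\theta)$ be the local minimum of $U^{(k)}-\theta b\cdot u$ near zero. Suppose that $\Omega\not\equiv\frac12\theta^2|b|^2$, and choose a small $\Theta$ with $\Omega'(\Theta)\ne\Theta|b|^2$.

By Lemma 4.6 and uniform convexity near zero, the filter survives the pulse and ends with $b\cdot u=\Omega'(\Theta)+o(1)$. For $k=2$ the same argument gives $b\cdot u=\Theta|b|^2+o(1)$. Fix $\kappa$ and $\tau$ sufficiently small. The two estimates then differ by at least $c\delta_i$, while the EKF is within $O(\delta_i^2)$ of $\widehat x_{\rm M}$ by Theorem 3.2. This is the claimed bound.

The Taylor coefficients of $\Omega$ are polynomials in $f_2$. It therefore suffices to find one $f_2$ with $\Omega\not\equiv\frac12\theta^2|b|^2$ for every $k\ge3$.

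*Step 2: an explicit solution of (4.2).* The range of $E$ is invariant under $A_2$ and lies in the generalized eigenspaces of smallest real part. It thus contains a real unit vector $e$ with $A_2e=-\lambda e$, $\lambda>0$. Choose $Eg(u)=\frac12(u\cdot Mu)e$ with $M$ positive definite. For small $r$, define a symmetric matrix $N(r)$ by
$$
u\cdot N(r)u=\max_{\omega}\int_{-\infty}^0re^{\lambda s}z\cdot Mz-|\omega|^2\,ds,\qquad\dot z=\hat Az+G_1\omega,\quad z(0)=u .
$$
Write $z=z_u+\mathcal T\omega$, where $\mathcal T$ is bounded on $L^2(-\infty,0)$. Let $\mathcal K$ be multiplication by $e^{\lambda s/2}M^{1/2}$. Maximization gives
$$
u\cdot N(r)u=\sum_{j\ge0}r^{j+1}\big\langle\mathcal Kz_u,(\mathcal K\mathcal T\mathcal T^*\mathcal K)^j\mathcal Kz_u\big\rangle .
$$
Hence $\chi(r)=\frac12b\cdot N'(r)b=\sum_j\chi_jr^j$ has nonnegative coefficients, and $\chi_0>0$.

Dynamic programming yields
$$
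\lambda rN'+\hat A^\top N+N\hat A=rM+NG_1G_1^\top N.
$$
Substitution, using $A_1+A_1^\top+G_1G_1^\top=C_1^\top C_1$, shows that the solution of (4.2) is
$$
U(t,u,\sigma)=\tfrac12|u|^2+\max_q\Big\{q\cdot\sigma-\tfrac12|q|^2-\tfrac12u\cdot N(e^{\lambda t}q\cdot e)u\Big\},
$$
with the maximum taken near zero.

For $t=0$, $u=\theta b$ and $\sigma=se$, the maximizer is $q=re$ with $r=s-\theta^2\chi(r)$. The derivative of $U$ with respect to $\theta^2$ is $\frac12|b|^2-\int_0^r\chi$. Lagrange inversion and integration give
$$
U(0,\theta b,se)=\tfrac12\theta^2|b|^2+\tfrac12s^2-\theta^2\int_0^s\chi+\sum_{m\ge2}\frac{(-\theta^2)^m}{m!}(\chi^m)^{(m-2)}(s). \tag{4.10}
$$
In particular, $\chi_1=2\Pi(b,e)$. This is a quadratic form in $M$, and the example $\varphi=(\ell\cdot u)^2e$ shows that it is not identically zero. We may therefore choose a positive definite $M$ with $\chi_1>0$.

*Step 3: the truncation error.* The local minimizer of $U(0,\cdot)-\theta b\cdot u$ is $\zeta_*=(\theta b,\theta^2\chi_0e)$, with value $-\frac12\theta^2|b|^2$. Since $\nabla(U-U^{(k)})=O(|\zeta|^k)$,
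$$
\Omega(\theta)-\tfrac12\theta^2|b|^2=(U-U^{(k)})(\zeta_*)+O(\theta^{2k}).
$$

For $k=2m-1$, formula (4.10) shows that the leading term is
$$
\frac{(-1)^m}{m!}(\chi^m)^{(m-2)}(0)\,\theta^{k+1}.
$$
Its coefficient is nonzero, and $k+1<2k$.

For $k=2m\geq4$, the leading term is $(-1)^m\theta^{k+2}/m!$ times
$$
\chi_0(\chi^m)^{(m-1)}(0)-\frac{(\chi^{m+1})^{(m-1)}(0)}{m+1}
=\chi_0^{m+1}\sum_{j=1}^{m-1}\binom mj\frac{m-j}{m+1-j}(\tilde\chi^j)^{(m-1)}(0),
$$
where $\tilde\chi=\chi/\chi_0-1$. All summands are nonnegative and the last is positive. Since $k+2<2k$, the proof is complete. ∎

**Proof of Theorem 4.2.** If (a) holds, then $S^{-1}$ is bounded by Lemma 4.5, and Theorem 3.2(ii) gives (b). If (a) fails, apply Theorem 4.3(i) with $d=k-1$. ∎

**Remark 4.7.** The effect is not confined to exactly uncontrollable systems. Replace $GG^\top$ by $GG^\top+\varrho I$, $\varrho>0$. For each fixed pulse, (4.3) persists for small $\varrho$ by continuous dependence. In the setting of Theorem 4.3(i), the noise level tolerated by the HOEKF therefore tends to zero with $\varrho$.

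## 5. Examples

### 5.1. A two-mode Burgers model

Projecting the viscous Burgers equation onto its first two sine modes, with process noise in the first, gives
$$
\dot x_1=-x_1+\tfrac12x_1x_2+v,\qquad\dot x_2=-4x_2-\tfrac12x_1^2,\qquad y=x_1+x_2+\mu .
$$
The undisturbed system is globally exponentially stable, its linearization is observable, and $S_\infty=\operatorname{diag}(\sqrt2-1,0)$.

When $u$ and $\sigma$ are scalar and $G\ne0$, all genericity conditions in the proof of Theorem 4.3 reduce to $g\ne0$. Thus the HOEKF-3 and HOEKF-4 break down under arbitrarily small noise, and no HOEKF-$k$ with $k\ge3$ has error $o(\|y\|_{L^2})$ uniformly in time.

The contrast is sharper if we drop the term $\frac12x_1x_2$ and measure only $x_1$. This gives a cascade of the type studied by Marcus and Willsky [12], and the conclusions for the HOEKF remain valid. Write
$$
\Lambda=\Lambda^0(p_1)+p_2\Lambda^1(p_1)+O(p_2^2).
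$$
The equations for $\Lambda^0$ and $\Lambda^1$ are closed and preserve quadratic polynomials. Hence $\widehat x_k^{\,\rm C}$ does not depend on $k\ge3$. By Theorem 3.2, the covariance form of order three is exactly the Mortensen observer for small disturbances.

### 5.2. A saddle without process noise

Consider
$$
\dot x_1=x_1,\qquad\dot x_2=-x_2+e^{x_1}-1,\qquad y=x_1+\mu,\qquad\Gamma=\operatorname{diag}(\tfrac12,1),
$$
with true state zero. Here $S_{11}\equiv2$, the matrix $S$ is bounded, and $F$ is triangular with diagonal $(-1,-1)$. Theorem 3.2(i) therefore applies.

**Proposition 5.1.** *Let $0<\varepsilon\le1$, $x_0=(-\varepsilon,0)$ and $y(t)=-\varepsilon/(1+t)$. Then the HOEKF-$k$ breaks down for every $k\ge3$. For fixed $k$, its lifespan is at most $(\frac{k-1}2+o(1))\log\frac1\varepsilon$ as $\varepsilon\to0$.*

*Proof.* Let $\widehat u$ be the first component of the estimate, and put $g_t=T^{k-1}_{\widehat u(t)}(e^u-1)$. Substitution in (2.1) shows that
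$$
W(t,u,\xi_2)=\tfrac12e^{2t}\big(\xi_2-\phi(t,u)\big)^2+\psi(t,u),
$$
where $\phi(0,u)=0$, $\psi(0,u)=\frac14(u+\varepsilon)^2$ and
$$
\partial_t\phi+u\phi'=-\phi+g_t,\qquad\partial_t\psi+u\psi'=\tfrac12(y-u)^2-e^{2t}\Psi_t .
$$
Here $\Psi_t$ collects the powers $(u-\widehat u)^j$, $j>k$, in the product $g_t(u)\big(\phi(t,u)-\phi(t,\widehat u)\big)$.

While the filter exists, the Schur complement $\pi=\psi''(t,\widehat u)$ of $P_2$ is positive, and
$$
\dot{\widehat u}=\widehat u+(y-\widehat u)/\pi .
$$
Since $\widehat u(0)=y(0)$ and $y<0<\dot y$, we have $\widehat u\le y$. Thus $e^{-t}\widehat u$ is nondecreasing, that is, $\Delta(s,t)=e^{s-t}\widehat u(t)-\widehat u(s)\ge0$ for $s\le t$.

Integration along characteristics gives
$$
\phi(t,u)=\int_0^te^{s-t}g_s(e^{s-t}u)\,ds,\qquad
\pi(t)=\tfrac12-\int_0^te^{4s-2t}\Psi_s''\big(\widehat u(s)+\Delta(s,t)\big)\,ds. \tag{5.1}
$$
All nonconstant Taylor coefficients of $g_s$ at $\widehat u(s)$ are nonnegative. Since $\Delta\geq0$, the same holds for $\phi(t,\cdot)$ and $\Psi_t$ at $\widehat u(t)$. Hence $\pi\le\frac12$ and $\dot{\widehat u}\ge2y-\widehat u$. Comparison yields $\widehat u\ge-2\varepsilon$ for all $t$, and $\widehat u\ge-4\varepsilon/(1+t)$ for $t\geq1$.

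For $s\ge1$, formula (5.1) now bounds $\phi''(s,\widehat u(s))$ below by a positive constant. The coefficient of degree $k+1$ in $\Psi_s$ therefore has a positive lower bound depending only on $k$. For $t\ge4$ and $s\in[t-3,t-2]$, we also have
$$
\Delta(s,t)\ge\frac{(1-4e^{-2})\,\varepsilon}{1+t}.
$$
Inserting both bounds into (5.1) gives, with $c_k>0$,
$$
0<\pi(t)\le\tfrac12-c_ke^{2t}\Big(\frac{\varepsilon}{1+t}\Big)^{k-1}.
$$
This proves both assertions. ∎

## 6. Conclusion & Outlook

From order three on, the information and covariance forms are different filters. For uniformly analytic systems and small disturbance energy, the covariance form converges uniformly in time whenever the linearized Kalman filter is bounded and exponentially stable. At the equilibria of Assumption 4.1, the information form tolerates small noise for all nonlinearities only if the covariance stays nondegenerate. This favors the covariance form for dissipative models with process noise of low rank.

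Several questions remain open. For generic quadratic nonlinearities we have proved breakdown only for $k=3$ and, when $G\ne0$, for $k=4$. For larger $k$ we obtain loss of accuracy, and only if the fastest uncontrollable modes are real. The Duffing oscillator in [3] has a controllable linearization and large disturbances, so the blow-up observed there is not covered by Theorem 4.3. We make no claim about the covariance form for large disturbances, where a numerical comparison of the two forms would be a natural next step.
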